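# The Price of an Unknown Strong Monotonicity Modulus for Large Iteration Budgets: One Resolvent Evaluation, or a Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a $\mu$-strongly monotone inclusion with known $\mu$, the method OS-PPM has the smallest possible worst-case residual after $N$ resolvent evaluations. We determine how much is lost when $\mu$ is unknown and the budget $N$ is prescribed and sufficiently large. We construct a method that is given only $N$ and a starting point. For all $\mu\ge C\ln N/\sqrt N$, where $C$ is an absolute constant, it attains the exact bound that OS-PPM attains with $N-1$ evaluations. For all $\mu\ge0$, it is within a factor $2$ of OS-PPM with $N$ evaluations. For deterministic methods in high dimension, the factor $2$ cannot be lowered, and no method that stays within a bounded factor of OS-PPM for all $\mu$ can save the extra evaluation. The construction combines a symplectic proximal point algorithm with an adaptively relaxed iteration whose accumulated loss is recovered by one long step.

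## 1. Introduction

Let $\mathcal H$ be a real Hilbert space and let $A:\mathcal H\to2^{\mathcal H}$ be a maximally monotone operator that has a zero. We study the problem

$$\text{find }x^*\in\mathcal H\text{ with }0\in A(x^*).$$

The operator is $\mu$-strongly monotone if $\langle u-v,x-y\rangle\ge\mu\|x-y\|^2$ whenever $u\in A(x)$ and $v\in A(y)$. We allow $\mu=0$.

A method accesses $A$ only through the resolvent $J_A=(I+A)^{-1}$. Beginning with a given point $y_1$, it evaluates $J_A$ at $y_1,y_2,\dots$ and obtains

$$x_k=J_A(y_k),\qquad a_k=y_k-x_k\in A(x_k).$$

Throughout, $x^*$ is the zero nearest to $y_1$, and

$$R=\|y_1-x^*\|,\qquad q=\frac1{1+2\mu},\qquad S_N(\mu)=\sum_{j=0}^{N-1}q^{-j},\qquad T_\theta=(1+\theta)J_A-\theta I.$$

The proximal point algorithm (PPA) [9] takes $y_{k+1}=x_k$ and contracts by the factor $1/(1+\mu)$. For $\mu=0$, Halpern iteration [3] applied to $T_1$ gives $\|a_N\|\le R/N$; see [5, 6]. Park and Ryu [8] treated every known $\mu\ge0$. Their method OS-PPM, in Halpern form, is

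$$y_{k+1}=\frac1{\varphi_k}y_1+\Big(1-\frac1{\varphi_k}\Big)T_q\,y_k,\qquad\varphi_k=\sum_{i=0}^kq^{-2i}.$$

By [8, Corollary 3.3], it satisfies

$$\|a_N\|\le R/S_N(\mu).\tag{1.1}$$

They also proved that no deterministic method improves on (1.1) in sufficiently high dimension.

Several methods exploit strong monotonicity or contractivity without knowing its size. The adaptive anchoring rules of [4, 11] retain the bound $R/N$. In [11], a linear factor $(1+\mu/(1+L^2))^{-1}$ is proved when $A$ is also $L$-Lipschitz. For contractions with an unknown factor, Diakonikolas [1] obtains near-optimal complexity, Shehu [10] runs two iterations in parallel, and Tran-Dinh, Anh and Tien [12] obtain the Banach–Picard rate with a constant that diverges as the factor tends to $1$. Those results do not directly give the rate $q^N$ here, because the contraction $T_q$ itself depends on $\mu$.

Our starting point is the adaptive symplectic proximal point algorithm (ASPPA) of Zhang [14], which builds on [13]. It has an $O(1/N)$ residual for monotone operators and converges linearly for unknown $\mu>0$, with no Lipschitz assumption. The factor proved there is $1/(1+\sigma)$, where $\sigma$ is bounded in terms of the algorithm's parameters however large $\mu$ is. In the experiments of [14], OS-PPM eventually overtakes ASPPA.

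### 1.1. Motivations and Contributions

The comparison in [14] raises the question of how much of the advantage of OS-PPM is really due to knowing $\mu$. A comparison up to constants does not settle this. Losing a factor $F$ in (1.1) costs about $\ln F/\ln(1+2\mu)$ evaluations, which is unbounded as $\mu\to0$. We show that for large budgets the cost is one evaluation.

**Theorem 1.1.** *There are absolute constants $C$ and $N_0$ with the following property. For $N\ge N_0$, Algorithm 2 is given only $y_1$ and $N$ and uses at most $N$ resolvent evaluations. For every $\mu\ge0$ and every maximally monotone, $\mu$-strongly monotone $A$ with a zero, its output satisfies:*

*(a) $\|a_N\|\le R/S_{N-1}(\mu)$, if $\mu\ge C\ln N/\sqrt N$;*

*(b) $\|a_N\|\le2R/S_N(\mu)$;*

*(c) $\|a_N\|\le\sqrt{1+2\mu}\,\Big(1+\dfrac{C\ln^2N}{\mu N}\Big)R/S_N(\mu)$, if $0<\mu\le2/5$.*

For each fixed $\mu>0$, part (a) applies to all large $N$. Part (c) shows that the loss factor tends to $1$ when $\mu\to0$ and $\mu N/\ln^2N\to\infty$.

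For the converse, consider a deterministic method that is given only $y_1$ and $N$ and makes its first query at $y_1$. Put

$$r(\mu)=\sup_A\ \frac{S_N(\mu)}R\min_{k\le N}\|a_k\|,$$

where $A$ ranges over the maximally monotone, $\mu$-strongly monotone operators with $R>0$.

**Theorem 1.2.** *Let $N\ge2$ and $\dim\mathcal H\ge2N$. If $\sup_{\mu>0}r(\mu)<\infty$, then for every $\mu>0$,*

$$r(\mu)\ge\frac{2(1-q^N)}{2-(1-q)^2}.$$

Letting $\mu\to\infty$ shows that every method has $\sup_\mu r(\mu)\ge2$, so the constant in (b) is optimal. Moreover, the lower bound exceeds $1$ whenever $q^N<(1-q)^2/2$. For large $N$ this covers the whole range of (a). Hence a method with bounded $r$ cannot replace $N-1$ by $N$ at any modulus in that range.

The constants $C$ and $N_0$ are very large, and Algorithm 2 is intended as a complexity result. Its symplectic component, Algorithm 1, needs no budget. It is within a factor $1.971$ of (1.1) at every iteration, for all $0\le\mu\le1/100$ (Theorem 3.3).

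The moving anchor and the form of our Lyapunov function come from [13, 14]. Running secant estimates of an unknown constant appear in [12], and linear factors of relaxed PPA are studied in [2]. The lower bound modifies the shift operator of [8] and uses a resisting oracle [7].

## 2. Adaptive Relaxed and Symplectic Proximal Point Algorithms

We estimate $q$ from consecutive evaluations by

$$\theta_{k+1}=\max\Big\{\theta_k,\ \frac{\|x_{k+1}-x_k\|^2}{\|x_{k+1}-x_k\|^2+2\langle a_{k+1}-a_k,x_{k+1}-x_k\rangle}\Big\},\tag{2.1}$$

where the fraction is read as $0$ if $x_{k+1}=x_k$. If the initial estimate is at most $q$, so are all later ones. The *relaxed iteration* is $y_{k+1}=T_{\theta_k}y_k$ together with (2.1).

Every method stops if some $a_k=0$. All our upper bounds are then trivial, so we assume this does not happen. Define

$$\chi(\theta)=\frac{1-\theta}{1+\theta},\qquad\rho(\theta,\theta')=\theta'+(\theta'-\theta)\chi(\theta')=\frac{2\theta'(1+\theta)}{1+\theta'}-\theta,$$

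$$G_k(\gamma)=\sum_{j=0}^{k-1}\gamma^j,\qquad P_k(\gamma)=0.26\big(G_k(\gamma)^2+kG_k(\gamma)\big)+0.48k^2+k.$$

Given $\theta_k>0$, put

$$n_k=\frac{k+1}2,\qquad p_k=P_k(1/\theta_k),\qquad h_k=\frac{p_k}{p_k+(1+\theta_k)n_k},\qquad b_k=h_kn_k.$$

**Algorithm 1 (symplectic PPA with secant estimates).** Set $z_1=y_1$ and $\theta_1=50/51$, and evaluate $J_A(y_1)$. For $k=1,2,\dots$:

1. Set $y_{k+1}=(1-h_k)z_k+h_kT_{\theta_k}y_k$.
2. Evaluate $J_A(y_{k+1})$, compute $\theta_{k+1}$ by (2.1), and set $\sigma_k=\rho(\theta_k,\theta_{k+1})^{-2}$.
3. Set $z_{k+1}=z_k-(\sigma_kn_k-b_{k+1})a_{k+1}$.

**Algorithm 2 (budget $N$).** Set $K=\lfloor N/100\rfloor$, $\varepsilon=25\ln N/K$ and $\Lambda=5\cdot10^5$. Run the relaxed iteration from $\theta_1=0$ up to index $K$, and put $\theta=\theta_K$. Then take one of three branches.

- **Branch I:** $\theta>1-\Lambda\ln^2N/N$. Spend the remaining budget on Algorithm 1 started at $y_K$, reusing $J_A(y_K)$.
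- **Branch II:** $\theta<1/2$. Continue the relaxed iteration up to index $N$.
- **Branch III:** otherwise. Set $\bar\theta=(1+2\varepsilon)\theta$, $M=\lceil2\ln N/(1-\bar\theta)\rceil$ and $L=K+M$.
  1. Continue the relaxed iteration up to index $L$, and set $D=\bar\theta^M\|y_K-y_L\|/(1-\bar\theta^M)$.
  2. Set $y_{L+1}=y_L-\lambda a_L$, where $\lambda\in[0,1/(1-\bar\theta)]$ minimizes
  $$\big(1-\lambda(1-\bar\theta)\big)D^2+\lambda(\lambda-1-\bar\theta)\|a_L\|^2.\tag{2.2}$$
  3. Starting at $y_{L+1}$, run OS-PPM with $\bar\theta$ in place of $q$ for $M$ evaluations.
  4. If $\|a_{L+M}\|>\|a_K\|$, replace $(y_{L+M},x_{L+M},a_{L+M})$ by $(y_K,x_K,a_K)$. In either case set $\theta_{L+M}=\theta$ and run the relaxed iteration up to index $N$.

The output is the last pair, denoted $(x_N,a_N)$.

## 3. Convergence Results

### 3.1. Well-definedness and Basic Estimates

In Branch III we have $1-\theta\ge\Lambda\ln^2N/N$, whereas $\varepsilon\le2525\ln N/N$ for large $N$. Hence, for large $N$,

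$$1-\bar\theta\ge\frac{1-\theta}2,\qquad M\le\frac{5\ln N}{1-\theta},\qquad\bar\theta^M\le N^{-2},\qquad12\varepsilon M\le\frac{\Lambda\ln^2N}{3N(1-\theta)}\le\frac13.\tag{3.1}$$

In particular $\bar\theta<1$ and $K+2M\le N$, so Algorithm 2 is well-defined.

For two points $y,y'$, let $\Delta y,\Delta x,\Delta a$ denote the differences of the points, of their resolvent values and of their residuals.

**Lemma 3.1.** *Suppose that $\langle\Delta a,\Delta x\rangle\ge\nu\|\Delta x\|^2$ with $\nu\ge0$, and let $\theta'=1/(1+2\nu)$. Then, for $\lambda\ge0$ and $0\le\theta\le\theta'$,*

$$\|\Delta y-\lambda\Delta a\|^2\le\big(1-\lambda(1-\theta')\big)\|\Delta y\|^2+\lambda(\lambda-1-\theta')\|\Delta a\|^2,\tag{3.2}$$

$$\|T_\theta y-T_\theta y'\|\le\rho(\theta,\theta')\|\Delta y\|,\qquad\rho(\theta,\theta')^2\le1-(1+\theta)(1-\theta').\tag{3.3}$$

*Proof.* Let $\Delta t=T_{\theta'}y-T_{\theta'}y'=\Delta x-\theta'\Delta a$. Expanding gives

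$$\theta'^2\|\Delta y\|^2-\|\Delta t\|^2=2\theta'(1+\theta')\big(\langle\Delta a,\Delta x\rangle-\nu\|\Delta x\|^2\big).\tag{3.4}$$

Thus $\|\Delta t\|\le\theta'\|\Delta y\|$. With $w=\lambda/(1+\theta')$, we have $\Delta y-\lambda\Delta a=(1-w)\Delta y+w\Delta t$. Its squared norm is

$$(1-w)\|\Delta y\|^2+w\|\Delta t\|^2-w(1-w)(1+\theta')^2\|\Delta a\|^2,$$

which gives (3.2). For $\lambda=1+\theta$ we have $w\le1$ and $1-w+w\theta'=\rho(\theta,\theta')$. The triangle inequality and the convexity of the square give (3.3). ∎

The lemma applies to $(y_k,y_{k+1})$ with $\theta'=\theta_{k+1}$, and to any pair with $\theta'\in[q,1]$.

Let $\psi(\theta)=2\theta/(1+\theta)^2$. We have $d\ln\psi/d\ln\theta=\chi(\theta)\in[0,1]$, and $\chi$ is decreasing. Since $1-\theta/\theta'\le\ln(\theta'/\theta)$, it follows that

$$\frac{\rho(\theta,\theta')}{\theta'}\le\Big(\frac{\theta'}\theta\Big)^{\chi(\theta')}\le\frac{\psi(\theta')}{\psi(\theta)}\le\frac{\theta'}\theta\qquad(0<\theta\le\theta'\le1).\tag{3.5}$$

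### 3.2. Last-Iterate Convergence Rate of Algorithm 1

The coefficients satisfy the following scalar inequalities, proved in Appendix A.

**Lemma 3.2.** *If $k\ge1$ and $50/51\le\theta_k\le\theta_{k+1}\le1$, then $b_{k+1}\le n_k/\theta_{k+1}\le\sigma_kn_k$ and*

$$p_{k+1}-b_{k+1}^2-2\theta_{k+1}b_{k+1}\le\sigma_k(p_k+2n_k)-\sigma_k^2n_k^2.\tag{3.6}$$

**Theorem 3.3.** *If $A$ is $\mu$-strongly monotone with $0\le\mu\le1/100$, then Algorithm 1 satisfies, for every $N\ge1$,*

$$\|a_N\|^2\le\frac{1.01R^2}{0.26\,S_N(\mu)^2+0.47N^2}.$$

*In particular, $\|a_N\|\le1.971R/S_N(\mu)$.*

*Proof.* Put $t_k=T_{\theta_k}y_k=x_k-\theta_ka_k$ and consider the Lyapunov function

$$\mathcal E(k)=p_k\|a_k\|^2-2b_k\langle a_k,z_k-t_k\rangle+\|z_k-x^*\|^2.$$

Completing the square gives

$$\mathcal E(k)=(p_k-b_k^2-2\theta_kb_k)\|a_k\|^2+2b_k\langle a_k,x_k-x^*\rangle+\|z_k-b_ka_k-x^*\|^2.\tag{3.7}$$

*Step 1: Compare consecutive residuals.* Let $v=(b_k/p_k)(z_k-t_k)$. Since $1-h_k=(1+\theta_k)b_k/p_k$, we have $y_{k+1}-t_k=(1+\theta_k)v$. Therefore

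$$y_k-y_{k+1}=(1+\theta_k)(a_k-v),\qquad T_{\theta_k}y_k-T_{\theta_k}y_{k+1}=(1+\theta_k)(a_{k+1}-v).$$

By (3.3), $\|a_k-v\|^2\ge\sigma_k\|a_{k+1}-v\|^2$. Using $\sigma_k\ge1$ and $p_kv=n_k(z_k-y_{k+1})$, we obtain

$$\begin{aligned}\mathcal E(k)-\|z_k-x^*\|^2&=p_k\big(\|a_k-v\|^2-\|v\|^2\big)\\&\ge\sigma_kp_k\big(\|a_{k+1}-v\|^2-\|v\|^2\big)\\&=\sigma_kp_k\|a_{k+1}\|^2-2\sigma_kn_k\langle a_{k+1},z_k-y_{k+1}\rangle.\end{aligned}$$

*Step 2: Show that $\mathcal E$ is nonincreasing.* With $H=\sigma_kn_k$, the last inequality reads

$$\mathcal E(k)\ge(\sigma_kp_k+2H-H^2)\|a_{k+1}\|^2+2H\langle a_{k+1},x_{k+1}-x^*\rangle+\|z_k-Ha_{k+1}-x^*\|^2.$$

The inner product is nonnegative, and $z_k-Ha_{k+1}=z_{k+1}-b_{k+1}a_{k+1}$. By Lemma 3.2, each term dominates the corresponding term of (3.7) at index $k+1$.

*Step 3: Derive the rate.* Since $\|a_1\|\le R$,

$$\mathcal E(1)=R^2+\frac{2(1-\theta_1)}{3+\theta_1}\|a_1\|^2\le1.01R^2.$$

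We have $b_k\le k/(2\theta_k)\le0.51k$, by Lemma 3.2 for $k\ge2$ and directly for $k=1$. Also $G_k(1/\theta_k)\ge S_k(\mu)\ge k$, because $\theta_k\le q$. Hence

$$p_k-b_k^2-2\theta_kb_k\ge0.26\,S_k(\mu)^2+0.47k^2,$$

and (3.7) finishes the proof. ∎

### 3.3. The Relaxed Iteration and the Long Step

In the relaxed iteration, $y_k-y_{k+1}=(1+\theta_k)a_k$ and $T_{\theta_k}y_k-T_{\theta_k}y_{k+1}=(1+\theta_k)a_{k+1}$. Thus

$$\|a_{k+1}\|\le\rho(\theta_k,\theta_{k+1})\|a_k\|.\tag{3.8}$$

By (3.5), along any run that starts at index $i$ with $\theta_i>0$,

$$\|a_k\|\le\frac{\psi(\theta_k)}{\psi(\theta_i)}\,\theta_{i+1}\cdots\theta_k\,\|a_i\|.\tag{3.9}$$

**Lemma 3.4.** *Start the relaxed iteration with $\theta_1=0$, and let $\chi=\chi(q)=\mu/(1+\mu)$. For $k\ge2$, we have $\theta_k>0$ and, with the convention $0^0=1$,*

$$\|a_k\|\le\psi(\theta_k)\,\theta_3\cdots\theta_k\,R,\qquad\|y_k-x^*\|\le(1+\chi)^2\chi^{-\chi}q^{k-1}R.$$

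*Proof.* Since $y_2=x_1$, we have $x_2-x_1=-a_2\ne0$. Thus $\theta_2=1/(1+2m)$, where $\langle a_1-a_2,a_2\rangle=m\|a_2\|^2$. From $y_1-x^*=a_1+a_2+(x_2-x^*)$ we get $R\|a_2\|\ge(2+m)\|a_2\|^2$. Hence

$$\|a_2\|\le\frac{2\theta_2}{1+3\theta_2}R\le\psi(\theta_2)R,$$

and (3.9) gives the first bound.

The second bound is immediate from (3.3) if $\mu=0$. Let $\mu>0$ and $\Gamma=\prod_{j=3}^k(q/\theta_j)$. By (3.3), $\|y_k-x^*\|\le R\prod_{j<k}\rho(\theta_j,q)$. We bound the first two factors by $q(1+\chi)$ and the others by (3.5), which gives

$$\|y_k-x^*\|\le(1+\chi)^2\Gamma^\chi q^{k-1}R.$$

On the other hand, $\|x_k-x^*\|\le\|a_k\|/\mu$, so the first bound gives

$$\|y_k-x^*\|\le\frac{\|a_k\|}\chi\le\frac{(1+\chi)^2}{2\chi\Gamma}q^{k-1}R.$$

Use the former estimate if $\Gamma\le1/\chi$ and the latter otherwise. ∎

Every step with $\theta_k<q$ is shorter than the ideal step, and the resulting losses in distance accumulate. However, a small estimate also certifies extra decay of the residual. The next lemma shows that this decay pays for one long step, which recovers all losses except a factor $q^{-1/2}$.

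**Lemma 3.5.** *Let $1/2\le q<1$ and start the relaxed iteration with $\theta_1=0$. For every $k\ge2$ there is $\lambda\in[1+q,\,1/(1-q)]$ such that*

$$\big(1-\lambda(1-q)\big)\|y_k-x^*\|^2+\lambda(\lambda-1-q)\|a_k\|^2\le q^{2k-1}R^2.$$

*Proof.* Define

$$u_k=q-\theta_k(1-q),\qquad\beta_k=\frac{\theta_k(1+q)}{q(1+\theta_k)},\qquad V_k=\prod_{j=2}^{k-1}\frac{u_j}{q^2},\qquad\phi(V)=\frac{(V-q)^2}V.$$

Then $\beta_k\le1$ and $V_k\ge1$. We claim that, for $k\ge2$,

$$\|y_k-x^*\|^2+\frac{\phi(V_k)}{(1-q)^2\beta_k^2}\|a_k\|^2\le q^{2k-3}V_kR^2.\tag{3.10}$$

*Step 1: Reduce (3.10) to a scalar inequality.* By (3.2),

$$\|y_{k+1}-x^*\|^2\le u_k\|y_k-x^*\|^2-\frac{(1-u_k)(u_k-q^2)}{(1-q)^2}\|a_k\|^2.$$

The identity $\rho(\theta_k,\theta_{k+1})+\theta_k=\beta_{k+1}(\rho(\theta_k,q)+\theta_k)$ gives $\rho(\theta_k,\theta_{k+1})\le\beta_{k+1}\rho(\theta_k,q)$. Together with (3.3) and (3.8), this yields

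$$\|a_{k+1}\|^2\le\beta_{k+1}^2u_k\|a_k\|^2.$$

For $k=1$, where $u_1=q$, these two estimates prove (3.10) at index $2$. For $k\ge2$, they carry (3.10) from $k$ to $k+1$ provided that, with indices dropped,

$$\frac{\phi(V)}{\beta^2}+\frac{(1-u)(u-q^2)}u\ge\phi\Big(\frac{Vu}{q^2}\Big).\tag{3.11}$$

*Step 2: Prove (3.11).* Put $\tau=\theta_k/q\in(0,1]$ and $d=u/q^2-1=(1-q)(1-\tau)/q$. Then (3.11) is equivalent to

$$\phi(V)(\beta^{-2}-1)\ge d\Big(1+\frac{q^2}V\Big)\Big(V-\frac1{1+d}\Big).$$

We have $\beta^{-2}-1\ge2(\beta^{-1}-1)=2qd/(\tau(1-q^2))$ and $1/(1+d)\ge1-d$. With $Y=(V-q)/(1-q)\ge1$, it therefore suffices to prove

$$Y^2\ge\tau\Big(\frac{(1+q)(1+q^2)}{2q}+\frac{1-q^2}{2q}(Y-1)\Big)\Big(Y-1+\frac{1-\tau}q\Big).$$

For $q\in[1/2,1]$, the two fractions in the first bracket are at most $2$ and $3/4$, and $1/q\le2$. So it is enough that

$$4Y^2\ge(3Y+5)\,\tau(Y+1-2\tau).$$

If $Y\ge3$, then $\tau(Y+1-2\tau)\le Y-1$, and $4Y^2-(3Y+5)(Y-1)=Y^2-2Y+5>0$.

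If $1\le Y\le3$, then $\tau(Y+1-2\tau)\le(Y+1)^2/8\le(3Y-1)/4$, and $16Y^2-(3Y+5)(3Y-1)=(7Y-5)(Y-1)\ge0$.

*Step 3: Choose $\lambda$.* Let $\bar u=q^2/V_k$ and $\lambda=(1-\bar u)/(1-q)$. Then $\lambda$ lies in the stated interval, $1-\lambda(1-q)=\bar u$, and

$$\lambda(\lambda-1-q)=\bar u\,\frac{\phi(V_k)-(1-q)^2}{(1-q)^2}.$$

Multiplying (3.10) by $\bar u$ proves the lemma. ∎

The value of $\lambda$ in this proof depends on $q$. Algorithm 2 avoids computing it by estimating the distance to the solution from the trajectory and minimizing (2.2).

### 3.4. Proof of Theorem 1.1

Take $C=\Lambda$ and let $N$ be large. All thresholds on $N$ below are absolute. We use

$$\frac1{S_N(\mu)}=\frac{q^{N-1}}{\sum_{j<N}q^j}\ge q^{N-1}\max\Big\{1-q,\frac1N\Big\}.\tag{3.12}$$

*Case 1: Branch I.* Here $q\ge\theta\ge1/2$, so $\mu\le1-q<\Lambda\ln^2N/N$. Thus (a) is vacuous and (c) follows from (b). For large $N$ we have $\mu\le1/100$, and Lemma 3.4 gives $\|y_K-x^*\|\le1.004\,q^{K-1}R$. By Theorem 3.3,

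$$\frac{S_N(\mu)\|a_N\|}R\le1.971\cdot1.004\cdot\frac{\sum_{j<N}q^j}{\sum_{j\le N-K}q^j}\le1.971\cdot1.004\cdot\frac{100}{99}<2.$$

*Case 2: Branch II or III, with $q>(1+\varepsilon)\theta$.* Put $M=0$ in Branch II. The final relaxed run starts at index $K+2M$, with estimate $\theta$ and residual at most $\|a_K\|$. Lemma 3.4 and (3.9) give

$$\|a_N\|\le\psi(q)\,\theta^{K-2}q^{N-K-2M}R\le2q^{N-1}(1+\varepsilon)^{-(K-2)}q^{-2M}R.$$

For large $N$, $(1+\varepsilon)^{K-2}\ge N^{24}$. In Branch III, (3.1) gives $q^{-2M}\le\theta^{-2M}\le e^{4M(1-\theta)}\le N^{20}$. By (3.12), $\|a_N\|\le R/S_N(\mu)$, which implies (a)–(c).

*Case 3: Branch II, with $q\le(1+\varepsilon)\theta$.* Then $q\le0.51$, so (c) is vacuous. Lemma 3.4 gives $\|a_N\|\le\psi(q)q^{N-2}R$. For $q\le0.51$ we have both $\psi(q)\le1-q$ and $\psi(q)\le2q(1-q)$. By (3.12), these give (a) and (b).

*Case 4: Branch III, with $q\le(1+\varepsilon)\theta$.* Now $1/2\le q\le\bar\theta<1$. For $K\le j<L$,

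$$\rho(\theta_j,\theta_{j+1})\le\rho(\theta_j,q)\le2q-\theta\le\bar\theta.$$

Write $X=\|y_K-x^*\|$. It follows that $\|a_L\|\le\bar\theta^M\|a_K\|$ and $\|y_L-x^*\|\le\bar\theta^MX$. The triangle inequality then gives

$$\|y_L-x^*\|\le D\le\kappa\bar\theta^MX,\qquad\kappa=\frac{1+\bar\theta^M}{1-\bar\theta^M}.$$

By (3.2) with $\theta'=\bar\theta$, the minimum of (2.2) bounds $\|y_{L+1}-x^*\|^2$. We evaluate (2.2) at the $\lambda$ of Lemma 3.5 for $k=K$, which is admissible, and obtain

$$\|y_{L+1}-x^*\|^2\le\kappa^2\bar\theta^{2M}\big(q^{2K-1}R^2+\lambda(\bar\theta-q)X^2\big).$$

Here $\lambda(\bar\theta-q)\le2\varepsilon/(1-\bar\theta)\le\varepsilon M$. Since $\chi(q)\le1/3$, Lemma 3.4 gives $X^2\le7q^{2K-2}R^2\le14q^{2K-1}R^2$. Hence

$$\|y_{L+1}-x^*\|\le\kappa(1+7\varepsilon M)\,\bar\theta^Mq^{K-1/2}R.$$

Because $q\le\bar\theta$, the bound (1.1) applies to the OS-PPM run. Together with (3.5) and (3.9), it gives

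$$\|a_N\|\le(1+\varepsilon)q^{N-K-2M}\cdot\frac{\bar\theta^{M-1}(1-\bar\theta)}{1-\bar\theta^M}\,\|y_{L+1}-x^*\|.$$

We now use $\bar\theta/q\le1+2\varepsilon$, $1-\bar\theta\le1-q$ and $\kappa/(1-\bar\theta^M)\le e^{\varepsilon M}$ to conclude that

$$\|a_N\|\le e^{12\varepsilon M}q^{-1/2}\cdot q^{N-1}(1-q)R.$$

By (3.1), $e^{12\varepsilon M}q^{-1/2}\le e^{1/3}\sqrt2<2$, which proves (b). Since $1-\theta\ge1-q\ge\mu$, we also have $12\varepsilon M\le\Lambda\ln^2N/(3\mu N)$. With $e^t\le1+2t$ on $[0,1/3]$, this proves (c). Finally, if $\mu\ge\Lambda\ln N/\sqrt N$, then $12\varepsilon M\le\mu/2\le\frac12\ln(1/q)$. Thus $\|a_N\|\le q^{N-2}(1-q)R$, which proves (a). ∎

## 4. Lower Bounds

*Proof of Theorem 1.2.* Translate coordinates so that $y_1=e$ is a unit vector, and answer the first query with $x_1=0$. The second query $v=y_2$ is then determined and does not depend on $q$.

*Step 1: Construct the operators.* Fix $q\in(0,1)$ and a unit vector $w\in\operatorname{span}\{e,v\}$, and write $\xi=\langle w,y\rangle$. Let $(f,g):\mathbb R\to\mathbb R^2$ be $q$-Lipschitz, with

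$$f(\langle w,e\rangle)=-q,\qquad g(\langle w,e\rangle)=g(\langle w,v\rangle)=0.$$

For orthonormal vectors $e_3,\dots,e_{N+1}$ orthogonal to $e$ and $v$, define

$$Ty=f(\xi)e+g(\xi)e_3+q\sum_{j=3}^N\langle e_j,y\rangle e_{j+1}.$$

This map is $q$-Lipschitz. By (3.4) and Minty's theorem, $(T+qI)/(1+q)$ is the resolvent of a maximally monotone, $\mu$-strongly monotone operator. Its zero is the fixed point of $T$, and its resolvent sends $y_1$ to $0$.

For $3\le k\le N$, choose $e_k$ when $y_k$ is submitted, orthogonal to $y_1,\dots,y_k$ and to the earlier $e_j$. Choose $e_{N+1}$ orthogonal to all queries and all earlier $e_j$. The dimension assumption permits this. Each $Ty_k$ then involves only vectors already chosen, so all answers agree with the final operator.

Let $d_k=y_k-Ty_k=(1+q)a_k$ and $\xi_k=\langle w,y_k\rangle$. For $k\ge3$, telescoping and $\langle e_k,y_k\rangle=0$ give

$$\sum_{j=3}^kq^{k-j}\langle e_j,d_k\rangle=-q^{k-3}g(\xi_k).\tag{4.1}$$

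*Step 2: Show that bounded $r$ forces $v=0$.* Suppose $v\ne0$. Choose $w$ with $\eta=\min\{|\langle w,e\rangle|,|\langle w,v\rangle|\}>0$. Take $f=-q$ and $g(\xi)=q\max\{\eta-|\xi|,0\}$, with $q\le\eta/4$. Then $R\le2$.

If $|\xi_k|\ge\eta/2$, which includes $k=1,2$, then $|\langle w,d_k\rangle|\ge\eta/4$. Otherwise $g(\xi_k)\ge q\eta/2$, and (4.1) gives $\|d_k\|\ge\sqrt{1-q^2}\,q^{k-2}\eta/2$. In both cases $\|a_k\|\ge\eta q^{N-2}/8$. Therefore $r(\mu)\ge\eta/(16q)$, which is unbounded as $q\to0$.

*Step 3: Treat $v=0$.* Take $w=e$, $c=q/(1+2q)$ and $s=\sqrt{1-c^2}$, and let

$$(f(\xi),g(\xi))=\begin{cases}(-2q+q\xi,\ 0),&\xi\ge0,\\(-2q+qc\xi,\ qs\xi),&\xi\le0.\end{cases}$$

The fixed point has coordinate $\xi^*=-2q/(1-qc)$ along $e$ and coordinate $q^{j-3}g(\xi^*)$ along $e_j$. Put $B=|g(\xi^*)|/\sqrt{1-q^2}$. Then

$$\frac{R^2}{B^2}\le1+\frac{(1-\xi^*)^2}{B^2}=1+\frac{(1-q^2)\big((1+2q)^2-q^2\big)}{4q^4}=\Big(\frac{1+2q-q^2}{2q^2}\Big)^2.\tag{4.2}$$

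Since $(1-qc)^2-s^2(1-q^2)=(c-q)^2$, we also have

$$\frac{s^2}{(1-qc)^2}\le\frac1{1-q^2}.\tag{4.3}$$

If $\xi_k\ge0$, which includes $k=1,2$, then $\langle e,d_k\rangle\ge2q\ge q^{-1}(1-q^2)B$ by (4.3). If $\xi_k<0$, then

$$g(\xi_k)=g(\xi^*)+\frac{qs}{1-qc}\langle e,d_k\rangle.$$

Substituting this into (4.1) and applying Cauchy–Schwarz and (4.3), we get

$$q^{k-3}|g(\xi^*)|\le\|d_k\|\Big(\sum_{i=0}^{k-3}q^{2i}+\frac{q^{2(k-2)}}{1-q^2}\Big)^{1/2}=\frac{\|d_k\|}{\sqrt{1-q^2}}.$$

In either case $\|a_k\|\ge q^{N-3}(1-q)B$. By (4.2),

$$\min_{k\le N}\|a_k\|\ge\frac{2q^{N-1}(1-q)}{1+2q-q^2}R=\frac{2(1-q^N)}{2-(1-q)^2}\cdot\frac R{S_N(\mu)}.\qquad∎$$

## 5. Conclusions

For a sufficiently large prescribed budget $N$, one method attains twice the bound of OS-PPM for every $\mu\ge0$. When $\mu\ge C\ln N/\sqrt N$, it also attains the exact bound with a delay of one evaluation. Theorem 1.2 shows that the factor is optimal and that the delay is unavoidable for deterministic methods with a bounded factor. Both losses arise from the first step, which must be taken before any secant information exists.

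Two questions remain open. One is whether the factor $2$ is attainable for every $N\ge2$ without knowing the budget. The other is whether the loss factor can tend to $1$ as $N\to\infty$ with $\mu N$ bounded, a regime in which Theorem 3.3 gives only a constant below $2$.

## Appendix A. Proof of Lemma 3.2

Write $\gamma=1/\theta_k$, $\theta'=\theta_{k+1}$ and $\gamma'=1/\theta'=1+\delta$, so that $0\le\delta\le0.02$. Put

$$m=k+1,\quad n=n_k,\quad n'=n_{k+1},\quad b=b_{k+1},\quad\sigma=\sigma_k,\quad s=\delta k.$$

From $\theta'\le\rho(\theta_k,\theta')\le2\theta'/(1+\theta')\le\sqrt{\theta'}$, we get $\gamma'\le\sigma\le\gamma'^2$.

*Step 1: Bound $b$ from above.* Let $E=G_m(\gamma')-m$ and $\Delta=0.26E(E+3m)$. Then $p_{k+1}=4nn'+\Delta$, and

$$b-n=\frac{n(1-\theta')+\Delta/(2n')}{4n+1+\theta'+\Delta/n'}.\tag{A.1}$$

If $\delta m\ge1$, then $b\le n+\frac12\le\gamma'n$. Otherwise $E\le0.72\delta m^2$, by the inequality $e^t-1-t\le0.72t^2$ on $[0,1]$. Thus $\Delta\le0.7\delta m^3$, and (A.1) gives

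$$b-n\le\delta/4+0.35\delta m\le\delta n.$$

This proves the first assertion of the lemma.

*Step 2: Bound $b$ from below.* The binomial expansion gives $E\ge m\big(s/2+s(s-\delta)/6\big)$. Hence $\Delta\ge k(k+2)\pi$, where $\pi:=0.387s+0.195s^2$. By (A.1) and $\theta'\ge1/2$,

$$(b^2+2\theta'b)-(n^2+2\theta'n)\ge2n'(b-n)\ge\frac\Delta{4n'+\Delta/n'}\ge\frac k2\cdot\frac\pi{1+\pi}.\tag{A.2}$$

*Step 3: Treat an unchanged estimate.* Define

$$\Omega=P_{k+1}(\gamma')-\gamma'^2\big(P_k(\gamma')+2n\big)+\gamma'^4n^2-n^2-2\theta'n.$$

Let $\omega=\gamma'^2-1$ and $\Theta=\gamma'G_k(\gamma')(3-s)-3k$. From $G_{k+1}=\gamma'G_k+1$ we obtain

$$P_{k+1}(\gamma')-\gamma'^2P_k(\gamma')=2m+0.26\Theta-0.48\omega k^2-\omega k.$$

Using $1-\theta'\le\omega/2$, $m^2\le k^2+3k$ and $2\delta\le\omega\le2.02\delta$, we find

$$\Omega\le0.26\Theta+0.02\omega k^2-\frac{\omega k}2+\frac{\omega^2m^2}4\le0.26\Theta+0.061ks-0.93s.$$

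The expansion of $\Theta$ is

$$\Theta=\frac{k(k+3)}2\delta+\sum_{j\ge2}\binom mj\Big(\frac{3(m-j)}{j+1}-k\Big)\delta^j.$$

Every term of the sum is nonpositive. Keeping the term $j=3$ if $k\ge2$, and the term $j=2$ if $k=1$, gives $\Theta\le s(k+3)/2-ks^3/24$. Therefore

$$\Omega\le\frac{ks}2(0.382-0.0216s^2)-0.54s.\tag{A.3}$$

For $s\ge0$,

$$\begin{aligned}(0.382-0.0216s^2)(1+\pi)&\le0.382+0.1479s+s\,(0.0529s-0.0083s^2-0.0042s^3)\\&\le0.387+0.195s.\end{aligned}$$

The last bracket is at most $0.0471$, by the tangent inequalities $s^2\ge3s-2.25$ and $s^3\ge6.75s-6.75$. Combining this with (A.2) and (A.3) yields

$$p_{k+1}-b^2-2\theta'b\le\gamma'^2\big(P_k(\gamma')+2n\big)-\gamma'^4n^2-\delta/2.\tag{A.4}$$

*Step 4: Allow the estimate to change.* Let $Q(t)=P_k(t)+2n$. Since $\sigma\le\gamma'^2$, inequality (3.6) follows from (A.4) once we show

$$\sigma Q(\gamma)\ge\gamma'^2Q(\gamma')-\delta/2.$$

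By (3.5) and $2\chi(\theta')\le\delta$, we have $\sigma\ge\gamma'^2(\gamma'/\gamma)^\delta$.

If $k=1$, then $Q\equiv4$, and $4(\gamma'^2-\sigma)\le4\gamma'^2\delta\ln1.02\le\delta/2$.

If $k\ge2$, then $tQ'(t)/Q(t)$ is nondecreasing for $t>0$, because $Q$ has nonnegative coefficients. Its value at $t=1$ is $0.39k^2(k-1)/(k+1)^2>0.17>\delta$. Hence $Q(\gamma)\ge(\gamma/\gamma')^\delta Q(\gamma')$, and so $\sigma Q(\gamma)\ge\gamma'^2Q(\gamma')$. ∎
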